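# THE EXACT EDGEWISE NOISE CONDITION FOR COMMON-ORDER RECOVERY BY RESIDUAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Comparing causal graphs across environments begins with an order compatible with all of them. In additive noise models, such an order can be found by repeatedly deleting a node whose regression residual is independent of the other variables, provided that no node with children passes this test. A recent theorem guarantees this for bounded $C^1$ structural functions and log-concave noise with a kink or a super-exponential tail. We replace that sufficient condition by the exact one, in a much larger model. Structural functions may be unbounded or discontinuous, and the noise needs neither log-concavity nor moments. For a node with any number of children, we list the pairs of parent and child noise densities for which the test can fail. They come from three explicit families, all log-concave, and every listed pair does make the test fail in some model. We give the exact list separately for general, $C^1$, bounded, and bounded $C^1$ functions. A common order and all structure shifts are identified once each edge in the transitive reduction of the union graph avoids the list in one environment.

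## 1 INTRODUCTION AND RELATED WORK

This paper studies the first step in detecting *causal structure shifts*, the edges that are present in one environment and absent in another. Suppose, for instance, that we want to know which regulatory links a drug switches off. Given an order valid for both treated and untreated cells, we can regress each variable on its predecessors and compare the results. In an additive noise model (ANM), the standard way to find an order is to remove a node whose residual is independent of all other variables, and then to repeat (Mooij et al., 2009; Peters et al., 2014). The danger is a *false sink*: a node that has children and still passes the test.

For two variables, Hoyer et al. (2009) showed that a false sink forces a differential equation. Zhang & Hyvärinen (2009) analyzed this equation under third-order differentiability and a nondegeneracy condition. They found that the child's noise must be Gaussian, log-gamma, or generalized logistic. Peters et al. (2014) treat general graphs by imposing the bivariate condition on induced conditional distributions, and Montagna et al. (2023) adopt the same condition. With several environments, the guarantees of Chen et al. (2023) rely on Gaussian noise. Montagna & Locatello (2026) allow non-additive noise but hold the structural functions fixed, which excludes structure shifts.

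The closest work is the STORM paper (Anonymous, 2027). Its Theorem 1 uses a condition on the noise alone, and different environments may supply that condition for different edges. It assumes bounded $C^1$ functions and positive, piecewise $C^1$, log-concave noise densities. For every edge, the parent's noise must also have a kink or a super-exponential tail in some environment containing the edge. We ask exactly which noise densities on an edge rule out a false sink. The bivariate list does not answer this question, because one child can cancel the dependence created by another.

**Contributions.**

- **Identifiability Guarantees (§3.2).** At a false sink, the noise densities of the node and of each child form one of the pairs in Table 1 (Proposition 1). This yields common-order recovery without boundedness or continuity of the functions, and without log-concavity, kinks, tail decay rates, or moments (Theorem 1). Theorem 1 of Anonymous (2027) is a special case.
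- **Sharpness (§3.3).** Every pair in Table 1 occurs at a false sink (Theorem 2). The list contains densities with arbitrarily many parameters, so it goes well beyond the bivariate exceptions.

## 2 PROBLEM SETUP

**Notations.** Let $V$ be a finite node set. Environment $e\in\{1,\dots,E\}$ has a DAG $G^e$ with parent sets $\mathrm{pa}_e(j)$, and $G_\cup$ is the union of these DAGs. A set $R\subseteq V$ is *ancestral* if it contains all $G_\cup$-parents of its members. A *common sink* of $R$ is a member with no $G_\cup$-child in $R$. The *transitive reduction* of a DAG consists of the edges $j\to k$ that are the only directed path from $j$ to $k$.

**Causal models across environments.** We consider

$$X_j^e=f_j^e\big(X^e_{\mathrm{pa}_e(j)}\big)+N_j^e,\qquad j\in V, \tag{1}$$

where the noises within an environment are independent and have densities $q_j^e$. The targets are an order valid for every $G^e$ and the shift sets $\mathrm{pa}_{e_1}(j)\triangle\,\mathrm{pa}_{e_2}(j)$.

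**Assumption 1 (Acyclicity and minimality).** *The graph $G_\cup$ is acyclic, and the law of $X^e$ is not Markov to any proper subgraph of $G^e$.*

Call a density *regular* if it is bounded and strictly positive on $\mathbb R$, and its logarithm is locally a difference of two concave functions. Every positive log-concave density is regular, as is every bounded positive $C^2$ density.

**Assumption 2 (Regularity).** *Each $f_j^e$ is Borel and locally bounded. Each $q_j^e$ is regular.*

**Definition 1 (Independent residual).** *A node $j\in R$ passes in environment $e$ if $X^e_j-m(X^e_{R\setminus\{j\}})$ is independent of $X^e_{R\setminus\{j\}}$ for some Borel function $m$.*

One may always take $m$ to be the conditional median. If $X_j^e$ is integrable, so are its two independent summands, and $m$ is the conditional mean up to a constant. The test is then the one used by STORM.

## 3 MAIN RESULTS

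### 3.1 Overview of the Exceptional Families

Besides the Gaussian densities $\mathcal G$, two families appear.

**Logistic products.** For $\lambda\ne0$, let $\mathcal L_\lambda$ consist of the densities

$$\log q(x)=\mathrm{const}+b\lambda x-\beta e^{\lambda x}-\sum_{i=1}^n c_i\log(e^{\lambda x}+z_i), \tag{2}$$

with $n\ge0$, $c_i>0$, and distinct $z_i>0$. Integrability is equivalent to $b>0$ together with either $\beta>0$, or $\beta=0$ and $\sum_i c_i>b$. We call $b,c_1,\dots,c_n$ the *exponents*. Put $\mathcal L=\bigcup_\lambda\mathcal L_\lambda$, and let $\mathcal L^\circ$ be the subfamily with $\beta=0$.

As $\lambda x\to-\infty$, we have $(\log q)''\sim-Ce^{\lambda x}$ with $C>0$. A density therefore has at most one representation (2) for each sign of $\lambda$. For $q\in\mathcal L^\circ$, the two representations share the values $n(q):=n$ and $c(q):=\sum_i c_i$.

**Piecewise log-linear densities.** Let $\mathcal P$ consist of the densities

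$$\log q(x)=\mathrm{const}+bx-\sum_{i=1}^n c_i\max(x,\tau_i), \tag{3}$$

with $c_i>0$, distinct $\tau_i$, and $0<b<\sum_i c_i$. Again $n(q):=n$.

A density is *elementary* if it is Gaussian, or has the form (2) or (3) with exactly one nonlinear term. The latter are the log-gamma, generalized logistic, and asymmetric Laplace densities.

**Table 1: The $\mathcal F$-exceptional pairs, with parent noise $q$ and child noise $r$.**

| Function class $\mathcal F$ | Exceptional pairs $(q,r)$ |
|---|---|
| Locally bounded Borel | both in $\mathcal G$, both in $\mathcal L$, or both in $\mathcal P$ |
| $C^1$ | both in $\mathcal G$, or both in $\mathcal L$ |
| Bounded Borel | both in $\mathcal P$ with $n(q)\ge2$, or as in the next row |
| Bounded $C^1$ | both in $\mathcal L^\circ$, with $n(q)\ge2$ and $c(r)\le c(q)$ |

### 3.2 Identifiability Guarantees

**Identifiability of common causal order.** Fix a class $\mathcal F$ from Table 1 that contains all structural functions.

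**Assumption 3 (Edgewise noise condition).** *Each edge $j\to k$ of the transitive reduction of $G_\cup$ is present in some environment $e$ in which $(q_j^e,q_k^e)$ is not $\mathcal F$-exceptional.*

**Theorem 1 (Identifiability of common order).** *Let Assumptions 1 and 2 hold, let $R$ be ancestral, and let $j\in R$.*

1. *If $j$ is a common sink of $R$, it passes in every environment.*
2. *If $j$ has a child $k\in R$ in $G^e$ and $(q_j^e,q_k^e)$ is not $\mathcal F$-exceptional, then $j$ does not pass in environment $e$.*

*Under Assumption 3, the nodes that pass in all environments are therefore exactly the common sinks. Deleting such nodes one at a time produces a valid common order in reverse.*

Part 2 follows from a description of false sinks in a single environment.

**Proposition 1 (Structure of false sinks).** *Consider one ANM satisfying Assumptions 1 and 2, with functions in $\mathcal F$. Suppose that $j$ has a child and passes with $R=V$.*

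1. *The pair $(q_j,q_k)$ is $\mathcal F$-exceptional for every child $k$.*
2. *The last child of $j$ in any causal order has elementary noise.*
3. *For every child $k$ and almost every value of its other parents, $x_j\mapsto f_k$ agrees almost everywhere with a function of the following form. In case $\mathcal G$ it is affine. In case $\mathcal P$ it is continuous and piecewise linear. In case $\mathcal L$ it is $-\kappa^{-1}\log H(e^{\lambda x_j})$ with $H$ rational.*

*Proof sketch.* Reveal the other variables in causal order and follow the conditional density of $X_j$. Each child performs a Bayes update. The last update must produce translates of a single density, and a bivariate argument shows that this density is elementary (Lemma 2).

The main step is to run the updates backward. Earlier conditional densities need not form location families, so the bivariate argument no longer applies. We show instead that each of $\mathcal G$, $\mathcal L$, and $\mathcal P$ is preserved when an update is undone (Lemma 3). For $\mathcal L$, the translates of the child's score generate a field of rational functions. Lüroth's theorem then determines the form of the score and of the structural function. A comparison of residues gives the positivity of the $c_i$ and, for bounded functions, the conservation of $\sum_i c_i$. □

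**Identifiability of causal structure shifts.** Once the order is known, the parent sets follow.

**Corollary 1.** *Under Assumptions 1–3, the distributions determine every $G^e$, and hence every shift set. Under Assumptions 1 and 2 alone, $G^e$ is determined by its own distribution in each of the following cases:*

1. *every edge of $G^e$ has an endpoint whose noise is not log-concave;*
2. *the functions are bounded, and all noises in environment $e$ belong to one location-scale family;*
3. *the functions are $\tanh$ networks with one hidden layer.*

**Comparison with the kink-or-tail condition.** The setting of Anonymous (2027) falls in the last row of Table 1. Members of $\mathcal L^\circ$ are analytic and have two exponential tails, so a kink or a super-exponential tail implies our Assumption 3. Many other densities do so too. The logistic density, which fails the kink-or-tail condition, has $n(q)=1$ and is never an exceptional parent noise for bounded functions. Log-concavity, which that theorem assumes, turns out to be necessary for the test to fail.

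### 3.3 Sharpness

**Theorem 2 (Every exceptional pair occurs).** *Let $(q,r)$ be $\mathcal F$-exceptional. There is an ANM satisfying Assumptions 1 and 2, with functions in $\mathcal F$ and log-concave noises, in which a root with noise $q$ has a child with noise $r$ and passes with $R=V$.*

Thus a pair of regular densities on an edge rules out a false sink in every model with functions in $\mathcal F$ **if and only if** the pair is absent from the corresponding row of Table 1.

**Example: cancellation between two children.** Let $X$ have density proportional to $e^x/\{(e^x+1)(e^x+2)(e^x+3)\}$. Let $N_i$ have density proportional to $e^u/(1+e^u)^{i+1}$ for $i=1,2$. Define

$$Y_1=\log\frac{e^X+1}{e^X+2}+N_1,\qquad Z_1=\frac{1+2e^{Y_1}}{1+e^{Y_1}},$$

$$Y_2=\log\frac{e^X+Z_1}{e^X+3}+N_2,\qquad Z_2=\frac{Z_1+3e^{Y_2}}{1+e^{Y_2}}.$$

Then $(X,Y_1,Y_2)$ is an ANM with bounded analytic functions. Given $Y_1$, the density of $X$ is proportional to $e^x/\{(e^x+Z_1)^2(e^x+3)\}$, which is not a location family. Given $(Y_1,Y_2)$, it is proportional to $e^x/(e^x+Z_2)^3$. Hence $X-\log Z_2$ is independent of $(Y_1,Y_2)$.

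**Example: a kink does not suffice for nonsmooth functions.** Let $f$ be the projection onto $[0,1]$. Let $X$ have density $\frac13e^{-|x-f(x)|}$, and let $Y=f(X)+N$ with standard Laplace noise. The joint density is

$$\tfrac16\exp\{-|x-f(x)|-|f(x)-f(y)|-|y-f(y)|\}.$$

It is symmetric in $x$ and $y$, so no method can identify the order.

**Comparison with restricted ANMs.** The reduction to a bivariate problem by conditioning is due to Peters et al. (2014), and we use it for the last child. The smooth case of Lemma 2 recovers the noise list of Zhang & Hyvärinen (2009); we include a proof because their hypotheses are unavailable here. The smooth bivariate exceptions are related, on the exponential scale, to the distributions with gamma and beta-prime conditionals in Arnold et al. (1999). These results constrain only the last update. Lemma 3 and Theorem 2 are what turn a condition on induced conditional distributions into an exact condition on the noises of an arbitrary edge.

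## 4 CONCLUSION

We determined which noise pairs on an edge guarantee that its parent fails the residual-independence test. This gives common-order recovery for locally bounded measurable functions and regular noise outside an explicit list, and every pair on the list can produce a false sink.

**Limitations.** All statements concern population distributions. Sharpness is a worst-case statement about the test. A particular model with an exceptional pair may have no false sink, and we do not claim that every false sink gives a second ANM. Noise with restricted support, such as exponential noise, is not covered. Some regularity of the noise is necessary: replacing $x,y$ by $\lfloor x\rfloor,\lfloor y\rfloor$ in the last example and renormalizing gives a reversible ANM with step densities.

## REFERENCES

J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

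Anonymous. Causal structure shift detection via orthogonal residual moments. Submitted to ICLR, 2027.

B. C. Arnold, E. Castillo, and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

T. Chen, K. Bello, B. Aragam, and P. Ravikumar. iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. In *NeurIPS*, 2023.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NIPS 21*, 2009.

F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

F. Montagna, N. Noceti, L. Rosasco, K. Zhang, and F. Locatello. Causal discovery with score matching on additive models with arbitrary noise. In *CLeaR*, 2023.

J. Mooij, D. Janzing, J. Peters, and B. Schölkopf. Regression by dependence minimization and its application to causal inference in additive noise models. In *ICML*, 2009.

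J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15:2009–2053, 2014.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *UAI*, 2009.

## APPENDIX

## A PRELIMINARIES

### A.1 Standard Facts

**Translates.** Two distinct translates of a probability density are never proportional. In particular, a log-density on $\mathbb R$ is never the sum of an affine and a periodic function.

**Smoothness classes.** Let $\mathcal B_k$ be the class of functions whose $k$th distributional derivative has locally bounded variation. Thus $\mathcal B_1$ consists of the local differences of concave functions, and $\mathcal B_{k+1}\subset C^k$. For $k\geq1$, the class $\mathcal B_k$ is preserved by smooth outer functions. It is also preserved by changes of variable in $\mathcal B_k$ whose derivative has one sign and is bounded away from zero, and it contains their inverses. A compactly supported $\mathcal B_{k-1}$ function convolved with a $\mathcal B_1$ function lies in $\mathcal B_{k+1}$.

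**Lüroth's theorem.** Every field $K$ with $\mathbb R\subsetneq K\subseteq\mathbb R(\zeta)$ equals $\mathbb R(\rho)$ for some rational function $\rho$.

**Schwarzian derivative.** The expression $\varphi'''/\varphi'-\frac32(\varphi''/\varphi')^2$ is unchanged when $\varphi$ is followed by a Möbius map. If it equals the constant $-\kappa^2/2$ on an interval, then $\varphi(t)$ is a Möbius function of $e^{\kappa t}$, or of $t$ when $\kappa=0$.

### A.2 Bayes Updates

An *update* is a triple $(q,r,f)$ such that $q$ is a density with locally bounded Borel logarithm, $r$ is a regular density, and $f$ is Borel, locally bounded, and not almost everywhere constant. Set

$$p(y)=\int q(x)r(y-f(x))\,dx,\qquad q_y(x)=\frac{q(x)r(y-f(x))}{p(y)}.$$

Since $r$ is bounded and continuous, $p$ is positive and continuous. Write $\xi,\nu,\eta,L_y$ for the logarithms of $q,r,p,q_y$. Then

$$\xi(x)+\nu(y-f(x))=\eta(y)+L_y(x). \tag{4}$$

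**Lemma 1 (Continuous versions).** *If $L_y$ has a continuous version for almost every $y$, then so do $f$ and $\xi$.*

*Proof.* Take a countable dense set of such $y$. For these $y$, Eq. (4) holds with the continuous versions on a common set of $x$ of full measure. Let $x_n\to x_0$ with $x_n$ in that set. The sequence $f(x_n)$ is bounded, and every limit point $t$ satisfies

$$\nu(y-t)-\nu(y'-t)=\eta(y)-\eta(y')+L_y(x_0)-L_{y'}(x_0)$$

for a dense set of $(y,y')$. Two solutions $t$ would give proportional translates of $r$. Thus $f$ has a limit along the full-measure set at every point, and this limit is a continuous version. Eq. (4) then gives one for $\xi$. □

We pass to these versions without further comment. Further smoothness comes from averaging, a classical device for functional equations (Aczél, 1966). For $\psi\in C_c^\infty$, the function $\Psi(t)=\int\psi(y)\nu(y-t)\,dy$ is smooth, and

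$$\xi(x)\int\psi+\Psi(f(x))=\mathrm{const}+\int\psi(y)L_y(x)\,dy. \tag{5}$$

Suppose that $\nu$ is not affine on $J-f(x_0)$, where $J$ is an open interval. We can then choose $\psi$ supported in $J$ with $\int\psi=0$ and $\Psi'(f(x_0))\ne0$. Inverting $\Psi$ shows that, near $x_0$, a continuous $f$ is as smooth as the right side of (5). Taking $\int\psi=1$ then gives the same conclusion for $\xi$. The choice $J=\mathbb R$ is always available.

## B PROOFS

### B.1 The Last Update

**Lemma 2.** *If $q_y$ is a translate of a fixed density $h$ for almost every $y$, then $h$ and $r$ are elementary.*

*Proof.* **Initial regularity.** By Scheffé's lemma, $y\mapsto q_y$ is continuous in $L^1$. The median $g(y)$ of $q_y$ is therefore continuous. Normalize $h$ to have median zero. By continuity, $q_y=h(\cdot-g(y))$ almost everywhere for every $y$, and we may take $\theta=\log h$ locally bounded. Thus

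$$\xi(x)+\nu(u)=\eta(y)+\theta(v),\qquad u=y-f(x),\quad v=x-g(y). \tag{6}$$

The function $g$ is nonconstant. Otherwise $r(\cdot-f(x))=p$ for almost every $x$, and $f$ would be almost everywhere constant.

Apply the averaging argument to (6) with the roles of $x$ and $y$ exchanged. The averages $\int\psi(x)\nu(y-f(x))\,dx$ are convolutions of $\nu$ with compactly supported measures, so $g,\eta\in\mathcal B_1$. On some interval $J$, the derivative $g'$ has one sign and is bounded away from zero. For almost every $x$, Eq. (6) then shows that $\theta$ has a $\mathcal B_1$ version on $x-g(J)$. Hence it has one on $\mathbb R$. Lemma 1 and Eq. (5) give $f,\xi\in\mathcal B_1$. Eq. (6) now holds everywhere, and the rest of the argument is symmetric in $(x,f,\xi,\nu)$ and $(y,g,\eta,\theta)$.

**The mixed derivative.** Let $O_f$ be the open set of points near which $f'$ has one sign and is bounded away from zero. Define $O_g$ in the same way. Since $f'$ is continuous off a countable set, $f'=0$ almost everywhere outside $O_f$, and likewise for $g$. Applying $-\partial_x\partial_y$ to (6) gives a nonzero signed Radon measure

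$$\mu=f'(x)\,dx\;\nu''(du)=g'(y)\,dy\;\theta''(dv). \tag{7}$$

The two expressions use the coordinates $(x,u)$ and $(y,v)$. Each follows by mollifying $\nu$ or $\theta$. The measure is carried by

$$\Sigma=\operatorname{supp}\mu\cap(O_f\times O_g).$$

At $(x_0,y_0)\in\Sigma$, the function $\nu$ is not affine on any neighborhood of $u$, and the same holds for $\theta$ at $v$. We may therefore average with arbitrarily small supports. If $f\in\mathcal B_k$ near $x_0$, the image of $\psi(x)\,dx$ under $f$ has a $\mathcal B_{k-1}$ density. Consequently $g,\eta\in\mathcal B_{k+1}$ near $y_0$. Alternating the two directions shows that $f,g,\xi,\eta$ are $C^4$ near every point of $\Sigma$.

**Case 1: $f'(x)g'(y)=1$ throughout $\Sigma$.** By (7), for $|\nu''|$-almost every $u$ we have $(x,u+f(x))\in\Sigma$ for almost every $x\in O_f$. The locally Lipschitz function $g(u+f(\cdot))$ then has derivative $\mathbf 1_{O_f}$ almost everywhere, so

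$$g(u+f(x))-g(u+f(x_0))=\int_{x_0}^x\mathbf 1_{O_f}. \tag{8}$$

Similarly, for $|\theta''|$-almost every $v$ we have $v+g(y)\in O_f$ for almost every $y\in O_g$. The function $g$ maps the remaining $y$ to a null set. Therefore

$$O_f\text{ contains almost all of the interval }v+g(\mathbb R). \tag{9}$$

Both statements apply to the coordinates $(u,v)$ of $|\mu|$-almost every point $(x_0,y_0)$.

Suppose that $\sup g<\infty$. By (8), the set $O_f\cap[x_0,\infty)$ has measure at most $\sup g-g(y_0)$. By (9), it contains almost all of $[x_0,v+\sup g]$, which has exactly that length. Hence $v=\sup O_f-\sup g$, and $\theta''$ is a point mass. The case $\inf g>-\infty$ is the same.

Suppose instead that $g(\mathbb R)=\mathbb R$. Then (9) and (8) give $g(u+f(x))=x+\mathrm{const}$. Thus $f$ is injective and proper, and hence onto. The symmetric statements show that $y-f(v+g(y))$ is constant in $y$ for $|\theta''|$-almost every $v$. By (6), so is $\xi(v+g(y))-\eta(y)$. Two such values of $v$ would give proportional translates of $q$, so $\theta''$ is again a point mass.

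Integrability makes $h$ an asymmetric Laplace density. By symmetry, so is $r$.

**Case 2: $f'(x)g'(y)\ne1$ somewhere on $\Sigma$.** Near any such point, $(u,v)$ are $C^4$ coordinates. The identity $\nu(u)-\theta(v)=\eta(y)-\xi(x)$ makes $\nu$ and $\theta$ locally $C^4$. Put $M=f'(x)\nu''(u)=g'(y)\theta''(v)$. Where $M\ne0$, the curvature expression from Liouville's equation can be computed in two ways:

$$-\frac{\partial_x\partial_y\log|M|}{M}=\frac{(\log|\nu''|)''}{\nu''}(u)=\frac{(\log|\theta''|)''}{\theta''}(v).$$

Since $u$ and $v$ vary independently, this quantity is locally constant. Two integrations give

$$\theta''=P(\theta'),\qquad P\text{ a polynomial of degree at most }2. \tag{10}$$

As $v\in\operatorname{supp}\theta''$, we can fix a nearby open rectangle $I\times J\subset O_f\times O_g$ on which all six functions are $C^4$, $f'g'\ne1$, $\theta''(v)\ne0$, and (10) holds.

Extend (10) to a maximal open interval, and suppose that this interval has a finite endpoint $v_1$. The one-sided limit of $\theta'$ at $v_1$ is finite. By uniqueness for ordinary differential equations, it is not a zero of $P$. Thus $\theta''$ has a nonzero one-sided limit at $v_1$, and the curve $\{(v_1+g(y),y):y\in J\}$ lies in $\operatorname{supp}\mu$. The open interval $v_1+g(J)$ lies in the closure of $O_f$, so it meets $O_f$. Over some subinterval $J'\subset J$, the curve therefore lies in $\Sigma$. If $f'g'\ne1$ at one of these points, the preceding paragraph extends (10) across $v_1$, contrary to maximality.

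Hence $f'g'=1$ along this arc, and $u$ has a constant value $u_1$ there. On the side of the arc where (10) holds, Eq. (6) makes $\nu$ twice continuously differentiable, with $\nu''(u)=\theta''(v)g'(y)/f'(x)$. Letting $v\to v_1$ shows that $g'(y)^2$ is the ratio of the one-sided limits of $\nu''$ at $u_1$ and of $\theta''$ at $v_1$. Thus $g'$ is a constant $\alpha\neq0$ on $J'$, and $f'=1/\alpha$ on $I'=v_1+g(J')$.

On $I'\times J'$, Eq. (6) now says that $\xi(x)-\eta(y)$ depends only on $x-\alpha y$. So $\eta'(y)=\alpha\xi'(x)$, and $\eta'$ is constant on $J'$. Differentiating (6) in $y$ on $I\times J'$ shows that $\nu'(u)+\alpha\theta'(v)$ is constant. There $u$ and $v$ vary independently and $\theta''\ne0$, a contradiction.

Thus (10) holds on $\mathbb R$. A nonconstant global solution $\theta'$ is affine, a constant plus an exponential, or a logistic curve, according as $P$ has degree $0$, $1$, or $2$. Integrability fixes the signs, so $h$ is elementary. By symmetry, so is $r$. □

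### B.2 Undoing an Update

**Lemma 3.** *Let $(q,r,f)$ be an update. Each statement about $q_y$ below is meant for almost every $y$.*

**(G)** *Suppose that $q_y\in\mathcal G$, with variance at least $s^2>0$. Then $q,r\in\mathcal G$, the variance of $q$ is at least $s^2$, and $f$ is affine.*

**(L)** *Suppose that $q_y\in\mathcal L_\lambda$, with exponents in a fixed countable set $\Gamma$. Then $q\in\mathcal L_\lambda$, $r\in\mathcal L_\kappa$ for some $\kappa$, and $e^{-\kappa f(x)}$ is rational in $e^{\lambda x}$. The exponents of $q$ are integer combinations of elements of $\Gamma$ and exponents of $r$.*

*If $f$ is also bounded, then $r\in\mathcal L^\circ$ and $q$ has at least two logarithmic terms. Moreover, $q$ and $q_y$ have the same $\beta$ and the same sum $\sum_i c_i$, and this sum is at least $c(r)$.*

**(P)** *Suppose that $q_y\in\mathcal P$, with the slopes of $L_y$ in a fixed finite set $\Lambda$. Then $q,r\in\mathcal P$ and $f$ is piecewise linear. The slopes of $\xi$ lie in a finite set depending only on $\Lambda$ and $r$. If $f$ is bounded, then $n(q)\ge2$. If $f$ is $C^1$, then $n(q_y)\ge2$.*

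*Proof.* By Lemma 1, $f$ and $\xi$ are continuous. Since $L_y$ is concave, Eq. (5) gives $f,\xi\in\mathcal B_1$.

In cases (G) and (L), termwise differentiation gives $|L_y^{(k)}|\le C_k|L_y''|$ for $k\ge3$, with $C_k$ independent of $y$. The bound for $k=3$ makes the values of $L_y''$ on any bounded interval comparable. Also, $L_y(x)$ is locally bounded in $(x,y)$ by (4). Taking second differences shows that $L_y''$ is locally bounded, and hence so is every $x$-derivative. Eq. (5) now gives $f,\xi\in C^\infty$. Using (4) on an interval where $f'\ne0$ gives $\nu\in C^\infty$.

**Proof of (G).** Put $\sigma=\nu''$. By continuity, $L_y''(x)=-\gamma(y)$ for all $x,y$, with $0\le\gamma\le s^{-2}$. Applying $\partial_y\partial_x^3$ and $\partial_y\partial_x^2$ to (4) gives

$$f'^3\sigma''-3f'f''\sigma'+f'''\sigma=0,\qquad \gamma'(y)=f''\sigma-f'^2\sigma',$$

where $\sigma$ and its derivatives are evaluated at $y-f(x)$. Fix $x$ with $f'(x)\ne0$. Then $\sigma$ and $\gamma'$ solve the same real second-order linear equation with constant coefficients. If $\gamma'\not\equiv0$, boundedness of $\gamma$ forces nonzero, purely imaginary characteristic roots. This would make $\nu$ affine plus periodic.

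Hence $f''(x)\sigma(u)=f'(x)^2\sigma'(u)$ for all $x,u$. Since $\sigma\not\equiv0$, there is a constant $\kappa$ with $\sigma'=\kappa\sigma$ and $f''=\kappa f'^2$. If $\kappa\ne0$, then $e^{-\kappa f}$ is positive, affine, and nonconstant on $\mathbb R$, which is impossible. So $f$ is affine and $\sigma$ is a negative constant. Finally, $-\xi''=\gamma+f'^2\sigma$ is a constant smaller than $s^{-2}$.

**Proof of (L).** Rescale $x$ so that $\lambda=1$, and put $\zeta=e^x$.

*Step 1: the score is rational in $\zeta$.* For almost every $y$,

$$\xi(x)+\nu(y-f(x))=\alpha(y)+bx-\beta(y)\zeta-\sum_{i=1}^n c_i\log(\zeta+z_i(y)),$$

with the $z_i(y)$ in increasing order. Partition these $y$ into countably many classes according to $(n,b,c_1,\dots,c_n)$. Within a class, only countably many of the points $(y,\alpha(y),\beta(y),z(y))$ are isolated. At any other point, choose $y_k\to y$ in the class, with $y_k\ne y$ and with increments $\Delta_k$ of $(\alpha,\beta,z)$ tending to zero.

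Up to sign, the derivatives of the right side in these parameters are $1$, $\zeta$, and $1/(\zeta+z_i(y))$. They are linearly independent. Taylor expansion at $n+2$ suitable values of $x$ therefore gives $|\Delta_k|=O(|y_k-y|)$. Along a subsequence, $\Delta_k/(y_k-y)$ converges. Hence, for $y$ in a set $\mathcal Y$ of full measure,

$$\nu'(y-f(x))\in\operatorname{span}\Big\{1,\ \zeta,\ \frac1{\zeta+z_1(y)},\dots,\frac1{\zeta+z_n(y)}\Big\}. \tag{11}$$

*Step 2: translations act by Möbius maps.* The functions (11), for $y\in\mathcal Y$, are not all constant. By Lüroth's theorem, the field they generate is $\mathbb R(\rho)$. The generator $\rho$ is a rational expression in finitely many of them, indexed by $y_1,\dots,y_m$. Choose an interval on which $f$ has a smooth local inverse, and put $\varphi(t)=\rho(e^{f^{-1}(t)})$. Shrink the interval so that neither $\varphi'$ nor the denominator of that expression vanishes.

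For almost every small $\delta$, all the points $y_i\pm\delta$ lie in $\mathcal Y$. Then $\varphi(t+\delta)$ and $\varphi(t-\delta)$ are rational functions of $\varphi(t)$. These two rational functions are mutually inverse, so they are Möbius maps. The Schwarzian derivative of $\varphi$ is thus invariant under almost all small translations, and is a real constant $-\kappa^2/2$.

It follows that $\nu'(u)$ is locally a rational function of $u$ if $\kappa=0$, and of $e^{\kappa u}$ otherwise. As $y$ ranges over $\mathcal Y$, the intervals on which this holds cover $\mathbb R$. The expressions agree on overlaps, so they define a single rational function $Q$. Imaginary $\kappa\neq0$ would make $\nu'$ periodic and is excluded.

Now $\nu'$ is analytic, and inverting it locally in (11) shows that $f$ is analytic. The local relation between $f$ and $\rho$ therefore extends to all $x$. For nonconstant real rational functions $Q$ and $H$, one of the following holds:

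- (a) $f(x)=H(\zeta)$ and $\nu'(y-f(x))=Q(y-H(\zeta))$;
- (b) $e^{-\kappa f(x)}=H(\zeta)$ and $\nu'(y-f(x))=Q(e^{\kappa y}H(\zeta))$, with $\kappa\in\mathbb R\setminus\{0\}$.

*Step 3: the poles of $Q$.* On the Riemann sphere, the poles of (11) are simple and lie in $\mathbb R\cup\{\infty\}$. The map $H$ is onto the sphere and sends $\mathbb R\cup\{\infty\}$ into itself. Hence the poles of $Q$ are also simple and lie in $\mathbb R\cup\{\infty\}$.

In case (a), $Q=\nu'$ has no real pole, so it is affine and $r$ is Gaussian. Then $L_y''=L_0''+Cyf''$ with $C>0$. Concavity for almost every $y$ makes $f$ affine. But a nonconstant affine function is not rational in $e^x$.

So (b) holds. Since $Q$ has no positive pole, partial fractions give

$$\nu(u)=\mathrm{const}+a\kappa u-\beta_+e^{\kappa u}-\beta_-e^{-\kappa u}-\sum_l d_l\log(e^{\kappa u}+s_l),$$

with distinct $s_l>0$ and $d_l\ne0$. For distinct $y,y'\in\mathcal Y$, the rational function $\frac{d}{d\zeta}(L_y-L_{y'})$ has only simple finite poles and is bounded at infinity. If $\beta_+\ne0$, it contains a nonzero multiple of $H'$. A finite pole of $H$, or a multiple pole at infinity, would violate these properties, because the other terms cannot cancel it. So $H$ is a polynomial of degree one. Likewise, $\beta_-\ne0$ makes $1/H$ a polynomial of degree one. The two cannot both occur. After replacing $\kappa$ by $-\kappa$ if necessary, we may assume $\beta_-=0$.

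*Step 4: residues.* Write $H=A/B$ with coprime polynomials that are positive on $(0,\infty)$, and put $d=\sum_l d_l$. Eq. (4) becomes

$$L_y=\mathrm{const}+\xi+a\log A+(d-a)\log B-\beta_+e^{\kappa y}H-\sum_l d_l\log(e^{\kappa y}A+s_lB). \tag{12}$$

In particular, $d\xi/d\zeta$ is rational. Let $D=\max(\deg A,\deg B)\ge1$. For all but finitely many $y$, each polynomial $e^{\kappa y}A+s_lB$ has $D$ simple roots. These roots avoid zero, the zeros of $AB$, and the poles of $d\xi/d\zeta$, and different $l$ give different roots.

Differentiate (12) in $\zeta$ and compare residues. Each of these roots is some $-z_i(y)$, and $d_l=c_i>0$. Thus $r\in\mathcal L_\kappa$. In particular $a>0$, and either $\beta_+>0$, or $\beta_+=0$ and $d>a$.

All zeros of $A$ and $B$ lie in $(-\infty,0]$. If $\beta_+>0$, this holds because $B$ is constant and $A$ has degree one. If $\beta_+=0$, the last sum in (12) is nonempty, and its roots are negative. Letting $\kappa y\to\pm\infty$ exhibits the zeros of $A$ and $B$ as limits of these roots.

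Now solve (12) for $\xi$. The last sum cancels the corresponding terms of $L_y$ exactly. What remains is a combination of $1$, $x$, and $\zeta$, the other logarithmic terms of $L_y$, and $-a\log A-(d-a)\log B$. Every term $\log(\zeta+z)$ with $z>0$ has a negative coefficient. Hence $q\in\mathcal L_1$, with the asserted exponents.

If $f$ is bounded, $H$ has finite nonzero limits at $0$ and $\infty$. So $\beta_+=0$, and $A$ and $B$ each have $D$ negative zeros, counted with multiplicity. By coprimality, $q$ has at least two logarithmic terms. Passing from $q_y$ to $q$ leaves $\beta$ unchanged. It removes exponents $c_i$ of total $Dd\ge c(r)$ and adds exponents of total $Da+D(d-a)=Dd$. This proves (L).

**Proof of (P).** At each $x$ where $f$ and $\xi$ are differentiable,

$$\xi'(x)-f'(x)\nu'(u)\in\Lambda\quad\text{for almost every }u.$$

Taking $f'(x)\ne0$ shows that $\nu'$ has finitely many values. It has locally bounded variation, so $\nu$ is piecewise linear with locally finitely many kinks. It has at least two slopes. Substituting two of them confines $\xi'$ and $f'$ to finite sets determined by $\Lambda$ and $r$. Thus $\xi$ and $f$ are piecewise linear too.

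On an interval where both are affine and $f'\ne0$, concavity of $L_y$ implies concavity of $\nu$. Hence $r\in\mathcal P$. Let $a_->0>a_+$ be the slopes of $\nu$ at $-\infty$ and $+\infty$. On any compact set, $L_y=\mathrm{const}+\xi-a_\pm f$ once $\pm y$ is large. So both functions $\xi-a_\pm f$ are concave with finitely many slopes.

The function $\xi$ is a strict convex combination of these two. Therefore $q\in\mathcal P$, and every kink of $f$ is a kink of $\xi$. A bounded nonconstant $f$ has at least two kinks. A $C^1$ function $f$ is affine, and then $L_y$ has both a fixed kink from $\xi$ and a moving kink from $\nu$. □

### B.3 Proof of Proposition 1

The joint density is positive, so almost sure statements hold Lebesgue almost everywhere. For a child $k$ of $j$, call a value of the other arguments *active* if $x_j\mapsto f_k$ is not almost everywhere constant. Active values have positive measure. Otherwise $f_k$ would agree almost everywhere with its average over $x_j\in[0,1]$, and the density would factorize without $j\to k$.

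Fix a causal order. Let $w_0$ denote the values of the predecessors of $j$. List its successors as $k_1,\dots,k_m$, and put $w_i=(w_{i-1},x_{k_i})$. The conditional density of $X_j$ given $w_i$ is

$$p_i(x\mid w_i)\ \propto\ q_j(x-f_j(w_0))\prod_{l\le i}q_{k_l}\big(x_{k_l}-f_{k_l}(x,w_{l-1})\big).$$

If $k_i$ is a child and $w_{i-1}$ is active, the passage from $p_{i-1}$ to $p_i$ is an update in the sense of §A.2. Otherwise $p_i=p_{i-1}$.

Since $j$ passes, $p_m$ is almost everywhere a translate of one density $h$. This already holds at the last child. By Fubini's theorem, Lemma 2 applies at some active value for that child. Hence $h$ and the last child's noise are elementary, which proves part 2.

We now use downward induction on $i$, applying Fubini's theorem and Lemma 3 at each child. For almost every $w_i$, the following holds.

- If $h\in\mathcal G$, then $p_i$ is Gaussian, with variance at least that of $h$.
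- If $h\in\mathcal L_\lambda$, then $p_i\in\mathcal L_\lambda$, with exponents in $\Gamma$. Here $\Gamma$ is the countable additive group generated by the exponents of $h$ and of all noise densities in $\mathcal L$, in each of their at most two representations.
- If $h\in\mathcal P$, then $p_i\in\mathcal P$, with slopes in a finite set that depends on $i$ but not on $w_i$.

The density $p_0$ is a translate of $q_j$, and every child has active values. So $q_j$ and the noises of all children belong to the family of $h$. Lemma 3 also gives part 3.

It remains to check the restrictions in the last three rows of Table 1. For $C^1$ functions, (P) at the last child contradicts $n(h)=1$, which excludes $\mathcal P$.

For bounded functions, (G) excludes $\mathcal G$. In case $\mathcal L$, part (L) at the last child shows that $h$ has a logarithmic term. Being elementary, $h$ lies in $\mathcal L^\circ$. Every update preserves $\beta$ and $\sum_i c_i$. Hence $q_j,q_k\in\mathcal L^\circ$ and $c(q_k)\le c(h)=c(q_j)$ for every child $k$. Finally, the update at the first child starts from a translate of $q_j$. This gives $n(q_j)\ge2$ in both cases $\mathcal L$ and $\mathcal P$. □

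### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The variables in an ancestral set keep their equations, so they satisfy Assumptions 1 and 2. The noise of a common sink is independent of the other variables in $R$, which proves part 1. Part 2 is Proposition 1 applied to $X_R^e$.

Suppose that $j$ has a $G_\cup$-child in $R$, and take a longest directed path from $j$ to that child. Its first edge $j\to k$ belongs to the transitive reduction, and $k\in R$ because $R$ is ancestral. By Assumption 3 and part 2, $j$ fails in some environment. Every nonempty ancestral set has a common sink, and deleting it leaves an ancestral set. The last assertion follows by induction. □

*Proof of Corollary 1.* Given a valid order, the conditional median of $X^e_j$ given its predecessors equals $f^e_j$ plus a constant. By the first paragraph of §B.3, the parents are exactly the arguments that cannot be removed from this function by a change on a null set. This identifies $G^e$.

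In each of the three listed cases, it suffices to exclude false sinks in the ancestral sets of $G^e$. In case 1, this holds because all densities in Table 1 are log-concave. In case 2, a false sink has $n(q_j)\ge2$, while its last child has $n(q_k)=1$; but $n$ is invariant under affine changes of variable.

In case 3, the functions are bounded and $C^1$. A false sink would make some nonconstant section of a network equal to $-\kappa^{-1}\log H(e^{\lambda x})$. By boundedness, $H$ has a zero in $\mathbb C\setminus\{0\}$, so the derivative of this section has a simple pole in the complex plane. But a section of a one-hidden-layer $\tanh$ network is meromorphic, and the derivative of a meromorphic function has no simple pole. □

### B.5 Proof of Theorem 2

For Gaussian pairs, take $Y=X+N$. For the other families, write

$$x\star t=\log(e^x+e^t)\ \text{ in case }\mathcal L,\qquad x\star t=\max(x,t)\ \text{ in case }\mathcal P.$$

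Both operations are associative and commutative, and addition distributes over them. Rescaling variables preserves the function classes and residual independence. We may therefore assume, up to constants, that

$$\log q(x)=bx-\beta e^x-\sum_i c_i(x\star\tau_i),\qquad \log r(u)=au-\beta'e^u-\sum_l d_l(u\star s_l),$$

with $\beta=\beta'=0$ in case $\mathcal P$. Put $d=\sum_l d_l$.

Start with a root $X$ of density $q$, and append nodes $Y=f+N$ one at a time. Up to terms free of $x$, the conditional log-density of $X$ given the appended values $w$ will keep the form

$$bx-\beta(w)e^x-\sum_i c_i\,(x\star T_i(w)). \tag{13}$$

The coefficients $b,c_i$ may change at each step, but they do not depend on $w$. The positions $T_i$ need not be distinct. We use three moves.

**Move 1.** Take $f=-x$ and noise $r$. This adds to (13) the expression

$$ax-\beta'e^ye^x-\sum_l d_l\,(x\star(s_l-y)).$$

**Move 2.** Take $f=(x\star T)-(x\star T')$ and any noise of the form of $r$ with $\beta'=0$. The rules for $\star$ give

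$$(y-f)\star s_l=(y\star s_l)+(x\star \tilde T_l)-(x\star T),\qquad \tilde T_l=\big((s_l+T)\star(y+T')\big)-(y\star s_l).$$

The move therefore adds

$$(d-a)(x\star T)+a(x\star T')-\sum_l d_l\,(x\star \tilde T_l).$$

It removes weight $d-a$ at $T$ and weight $a$ at $T'$, and places weight $d_l$ at $\tilde T_l$. Each $\tilde T_l$ lies between $T$ and $T'$, and $|f|\le|T-T'|$. Using a suitable elementary noise, we can thus *merge* any two terms of (13) into one. In case $\mathcal L$, merging is a form of Feynman's parameter formula for combining two denominators.

**Move 3 (case $\mathcal L$ only).** Take $f=-(x\star T)$ and noise density proportional to $\exp(cu-e^u)$. This adds $c(x\star T)-e^ye^x$, and so deletes a term of weight $c$.

If $\beta(w)>0$, Move 3 reduces (13) to $bx-\beta(w)e^x$. If $\beta\equiv0$, merging reduces it to $bx-c(x\star T(w))$. Both are location families, so $X$ then passes. It remains to introduce a child with noise $r$ before this final reduction.

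For the two unbounded classes, use Move 1. In case $\mathcal L$, all functions in the construction are analytic.

For the two bounded classes, use only Move 2. Order the initial positions as $\tau_1<\dots<\tau_n$, where $n\ge2$. All later positions stay in $[\tau_1,\tau_n]$, so all functions are bounded.

In case $\mathcal P$, rescale the child so that $d<\min(c_1,c_n)$. Then apply Move 2 with noise $r$, $T=\tau_1$, and $T'=\tau_n$.

In case $\mathcal L^\circ$, we have $d\le c(q)$. Split terms of (13) so that the lowest $d-a$ units of weight and the highest $a$ units form two disjoint groups. Merge each group, obtaining positions $T$ and $T'$. A merge of distinct positions lies strictly between them. Since the lower group contains $\tau_1$ and the upper group contains $\tau_n$, it follows that $T<T'$. Now apply Move 2 with noise $r$.

In every case, the function of the child with noise $r$ depends on $x$. Finally, give each node as parents exactly the arguments on which its function depends. The functions are continuous and the joint density is positive, so the resulting model is causally minimal. All noises used lie in $\mathcal L$ or $\mathcal P$ and are therefore log-concave. □
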